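\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HW}{\mathcal{HW}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Var}{\operatorname{Var}}

\title{Dimension-Free Guarantees for Estimating the Ability Term\\ with Hierarchical Optimal Transport}
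\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for domain adaptation contain the combined error $\lambda$ of the ideal joint hypothesis. This term decides whether one hypothesis can serve both domains, and it is usually regarded as non-estimable. For Lipschitz hypotheses, learning the ideal joint hypothesis can take a number of labels exponential in the dimension. We prove that estimating its error does not. If the marginals are close to mixtures of $k$ log-concave measures, then $\lambda$ can be estimated within $\varepsilon$, plus the error of the mixture approximation, from a number of actively requested labels that depends only on $k$ and $\varepsilon$. The labels are arbitrary, and the dimension, the Lipschitz constant and the geometry of the components play no role. The proof rests on a new property of the Wasserstein distance: Gaussian smoothing lowers $\W_2^2$ by almost the same amount for all bounded-entropy perturbations of two log-concave measures. We also show that $O(\varepsilon^{-4})$ labels suffice if the Lipschitz constant may be relaxed by a factor $O(\sqrt{\log 2k}/\varepsilon)$, that the order $\sqrt{\log k}$ is optimal for metric spaces with $k$ points, and that no dimension-free estimator exists without an assumption on the marginals.
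\end{abstract}

\section{Introduction}
A hypothesis trained on one distribution is often deployed on another. Domain adaptation theory explains when this is safe by bounding the target risk with three terms: the source risk, a divergence between the marginals, and the smallest combined error $\lambda$ that one hypothesis achieves on both domains \citep{bendavid2010}. The first two can be computed from source labels and unlabeled data. The third, called the ability term, is simply assumed to be small. It depends on the target labels, so some of them must be bought in order to check this assumption. The question is whether checking it is any cheaper than solving the target task from scratch.

The bounds of \citet{redko2017} and \citet{shen2018} measure the divergence by the Wasserstein distance, whose natural companions are the Lipschitz hypotheses. \citet{elhamri2022} view each domain as a measure over structures and obtain bounds in terms of the Hierarchical Wasserstein distance. All these bounds leave $\lambda$ untouched, and \citet{elhamri2022} close their paper by asking whether hierarchical optimal transport can be used to analyze this term and to estimate it from finite samples.

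The idea that the error of the best hypothesis may be easier to find than the hypothesis itself was developed in property testing by \citet{kearns2000}, \citet{balcan2012} and \citet{blum2018}, and for linear models by \citet{kong2018}. The closest earlier work is that of \citet{backurs2020}. For Lipschitz functions on an interval and an arbitrary marginal, they estimate the best error from $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels, whatever the Lipschitz constant. Their method learns the best hypothesis on a few small cells, and its cost in $\R^d$ grows exponentially with $d$. Learning Lipschitz functions in high dimension is studied by \citet{bizeul2025} and \citet{lange2026}, but an estimator that first learns a good hypothesis cannot be dimension-free (Remark \ref{rem:learning}). Dimension-free testers are known for the surface area of a set under one Gaussian or log-concave measure \citep{kothari2014,neeman2014}. They decide membership in a class, and they do not estimate the distance to it.

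Domain adaptation raises a further difficulty, since it involves several measures. In high dimension, two log-concave measures can be mutually singular and yet close enough for the Lipschitz constraint to tie their labels together. Gaussian smoothing \citep{goldfeld2020} makes them overlap, but it changes their distance by an amount that is not small. Our main observation is that this change hardly depends on the labels. It can therefore be computed from unlabeled data and added back.

\medskip\noindent\textbf{Contributions:} We answer the question of \citet{elhamri2022} for Lipschitz hypotheses and actively requested labels. There are three results.
\begin{enumerate}[(i)]
\item We prove that the loss in $\W_2^2$ caused by Gaussian smoothing is almost constant over all bounded-entropy perturbations of two log-concave measures, uniformly in the dimension (Theorem \ref{thm:rigid}).
\item Our main result is that, for mixtures of $k$ log-concave structures and arbitrary labels, $\lambda$ can be estimated within $\varepsilon$ from a number of labels depending only on $k$ and $\varepsilon$ (Theorem \ref{thm:main}). To our knowledge, this is new even when both marginals are the standard Gaussian measure or the uniform measure on a cube. The same conclusion holds for the Hierarchical Wasserstein distance between the true classes of the two domains (Corollary \ref{cor:hw}).
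\item The number of labels in (ii) is doubly exponential. We reduce it to $O(\varepsilon^{-4})$ by relaxing the Lipschitz constant by a factor $O(\sqrt{\log 2k}/\varepsilon)$ (Theorem \ref{thm:few}). This also holds in every metric space with $k$ points, where the order $\sqrt{\log k}$ is optimal. The same lower bound shows that the dependence on $k$ cannot be removed from (ii) (Theorem \ref{thm:lower}).
\end{enumerate}
Only labels are counted. We make no claim of efficiency in running time or in unlabeled data.

\medskip\noindent\textbf{Outline\,} Section 2 collects the background and writes $\lambda$ as a transport problem. Section 3 studies the effect of smoothing on the Wasserstein distance. Section 4 contains the two estimators and the lower bound. Section 5 concludes.

\section{Preliminary Knowledge}
Throughout, $|\cdot|$ is the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$. The marginals of a measure $\pi$ on a product space are $\pi^{(1)}$ and $\pi^{(2)}$, and $H(\alpha|\gamma)$ is the relative entropy. The constants $C,c$ and those hidden in $O(\cdot)$ are universal.

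\subsection{Optimal Transport}
We write $\W_p$ for the Wasserstein distance on $\mathcal{P}_p(\R^d)$ \citep{villani2009}. If $m(\rho)$ is the mean of $\rho$ and $\bar\rho$ is the translate of $\rho$ with mean zero, then expanding the square gives
\begin{equation}\label{eq:split}
\W_2^2(\rho,\varrho)=|m(\rho)-m(\varrho)|^2+\W_2^2(\bar\rho,\bar\varrho).
\end{equation}
We call $\bar\rho$ the shape of $\rho$. The Hierarchical Wasserstein distance $\HW_p$ is the Wasserstein distance on $\mathcal{P}_p(\mathcal{P}_p(\R^d))$ with ground metric $\W_p$.

\begin{lemma}[Hierarchical monotonicity, \citealt{elhamri2022}]\label{lem:mono}
If $\rho,\varrho$ are random measures with laws in $\mathcal{P}_2(\mathcal{P}_2(\R^d))$, then
\[
\W_2^2(\E\rho,\E\varrho)\le\HW_2^2(\law\rho,\law\varrho)\le\E\,\W_2^2(\rho,\varrho).
\]
\end{lemma}

A probability measure is log-concave if it has a log-concave density on some affine subspace. Dirac masses, all Gaussian measures and uniform measures on convex bodies are examples.

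\begin{definition}[Smoothing and localization]
For $v>0$ and $\theta\in\R^d$, let $\G_v\gamma=\gamma*\cN(0,vI)$, and let $\gamma[\theta,v]$ be the probability measure proportional to $e^{-|x-\theta|^2/(2v)}\gamma(dx)$.
\end{definition}
Thus $\gamma[\theta,v]$ is the posterior law of $x\sim\gamma$ given an observation $\theta\sim\cN(x,vI)$. Drawing $\theta\sim\G_v\gamma$ decomposes $\gamma$ into structures. This is stochastic localization \citep{eldan2020,elalaoui2022}. We use the following known results.

\begin{theorem}[Log-concave measures]\label{thm:lc}
Let $\gamma$ be log-concave and let $v>0$.
\begin{enumerate}[(a)]
\item \citep{prekopa1973} The measure $\G_v\gamma$ is log-concave.
\item \citep{talagrand1996,otto2000,bobkov2000} Let $\rho$ be $\gamma[\theta,v]$ or $\cN(\theta,vI)$. Then $\W_2^2(\alpha,\rho)\le2vH(\alpha|\rho)$ for all $\alpha$. Every $1$-Lipschitz $f$ with $\int f\,d\rho=0$ satisfies $\int e^{tf}d\rho\le e^{vt^2/2}$ for all $t$, and hence $\int e^{f^2/(4v)}d\rho\le\sqrt2$.
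\item \citep{mccann1997} The functional $H(\cdot|\G_v\gamma)$ is convex along $\W_2$-geodesics.
\end{enumerate}
\end{theorem}

\begin{theorem}[Mismatched estimation, \citealt{verdu2010,weissman2010}]\label{thm:verdu}
Under each of two laws $\PP$ and $\QQ$, let $Z_t=tU+\mathsf B_t$, where $U$ is a square-integrable random vector and $\mathsf B$ is an independent standard Brownian motion. Then the relative entropy of the $\PP$-law of $Z_t$ with respect to its $\QQ$-law is
\[
\frac12\int_0^t\E_\PP\big|\E_\PP[U|Z_s]-\E_\QQ[U|Z_s]\big|^2ds .
\]
\end{theorem}

We also need two elementary inequalities, the second for log-concave $\gamma$:
\begin{align}
H(\G_v\alpha|\G_v\beta)&\le\W_2^2(\alpha,\beta)/(2v),\label{eq:HW}\\
\W_2(\gamma[\theta,v],\gamma[\theta',v])&\le|\theta-\theta'|.\label{eq:lip}
\end{align}
The first follows from the joint convexity of $H$. For the second, call the two measures $\rho$ and $\rho'$. By Theorem \ref{thm:lc}(b), $\W_2^2(\rho,\rho')\le vH(\rho|\rho')+vH(\rho'|\rho)=\langle\theta-\theta',m(\rho)-m(\rho')\rangle\le|\theta-\theta'|\,\W_2(\rho,\rho')$.

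\subsection{Domain Adaptation}
The source and target domains $\cS,\cT$ are probability measures on $\R^d\times[0,1]$, with marginals $\mu_\cS,\mu_\cT$ on $\R^d$. We put $\mu=(\mu_\cS+\mu_\cT)/2$. Let $\cH_L$ be the set of $L$-Lipschitz functions $h:\R^d\to[0,1]$.

\begin{definition}[Ability term]
The risk of $h$ on a domain $\mathcal D$ is $\epsilon_{\mathcal D}(h)=\E_{(x,y)\sim\mathcal D}|h(x)-y|$. The ability term is $\lambda_L=\inf_{h\in\cH_L}(\epsilon_\cS(h)+\epsilon_\cT(h))$.
\end{definition}
This is the last term of the bound $\epsilon_\cT(h)\le\epsilon_\cS(h)+2L\,\W_1(\mu_\cS,\mu_\cT)+\lambda_L$, valid for $h\in\cH_L$ \citep{shen2018}.

\begin{definition}[Active estimator]
An active estimator is a randomized procedure that knows $L,\mu_\cS,\mu_\cT$. It may request the label of a point in either domain, and it receives a fresh draw from the conditional law of the label. The law of each requested point must be absolutely continuous with respect to the marginal of that domain.
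\end{definition}
Corollary \ref{cor:pool} replaces knowledge of the marginals by finite unlabeled samples.

\begin{definition}[Structured domains]
The domains are $(k,\iota)$-structured if there are log-concave measures $\gamma_1,\dots,\gamma_k$ and positive weights $p_i$ with sum one such that $\W_1(\mu,\sum_ip_i\gamma_i)\le\iota$.
\end{definition}
The structures may overlap, may be degenerate, and need have no relation to the labels. When they are Dirac masses, the best $\iota$ is the $k$-median cost of $\mu$.

\begin{remark}[Reduction to $\iota=0$]\label{rem:reduce}
Let $(x,y)\sim(\cS+\cT)/2$, and let $\tilde x\sim\sum_ip_i\gamma_i$ be optimally coupled to $x$ and conditionally independent of $y$ given $x$. One request simulates a label for $\tilde x$: draw $x$ given $\tilde x$, and ask the source with probability $\frac12\frac{d\mu_\cS}{d\mu}(x)$ and the target otherwise. For every $L$, the number $2\inf_{h\in\cH_L}\E|h(\tilde x)-y|$ is within $2L\iota$ of $\lambda_L$. In the proofs of the upper bounds we may therefore assume that $\iota=0$ and, after rescaling $\R^d$, that $L=1$.
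\end{remark}

\subsection{The Ability Term as a Transport Problem}
\begin{definition}[Hidden transport problem]\label{def:hidden}
The known data are log-concave measures $\gamma_1,\dots,\gamma_k$, positive weights $p_i$ with sum one, and gains $g_{ij}\le1$. The hidden data are Borel functions $a_i:\R^d\to[0,1]$. With $A_i=p_ia_i\gamma_i$, let
\[
\OT(A)=\sup\Big\{\sum_{i,j}\int(g_{ij}-|x-x'|)\,d\pi_{ij}\ \Big|\ \pi_{ij}\ge0,\ \sum_j\pi_{ij}^{(1)}\le A_i,\ \sum_i\pi_{ij}^{(2)}\le A_j\Big\}.
\]
A probe at $(i,x)$ returns a fresh $[0,1]$-valued random variable with mean $a_i(x)$.
\end{definition}
Note that $0\le\OT(A)\le1$. The next Lemma is a form of Kantorovich duality. A similar formula for the adversarial risk appears in \citet{bhagoji2019}.

\begin{lemma}[Duality]\label{lem:dual}
$\OT(A)$ is the infimum of $\sum_i\int(u_i+u_i')\,dA_i$ over Borel functions $u_i,u_j'\ge0$ with $u_i(x)+u_j'(x')\ge g_{ij}-|x-x'|$. If $g_{ij}=y_i-y_j$ with $y_i\in[0,1]$, then
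\[
\OT(A)=\inf_{h\in\cH_1}\sum_i\int|h-y_i|\,dA_i .
\]
\end{lemma}
\begin{proof}
Regard $A$ as a measure on $\R^d\times\{1,\dots,k\}$. A plan can be restricted to the pairs with positive gain, and it can be completed to a coupling of $A$ with itself. So $\OT(A)$ is the supremum, over such couplings, of the integral of the bounded continuous function $(g_{ij}-|x-x'|)_+$. Apply Kantorovich duality \citep[Theorem 5.10]{villani2009}. Any dual pair has $\inf u+\inf u'\ge0$, so both functions become nonnegative after a constant is moved from one to the other.

For the second claim, each $h\in\cH_1$ gives the feasible pair $u_i=(y_i-h)_+$, $u_i'=(h-y_i)_+$. Conversely, given a feasible pair, the function $h(x')=\sup_{i,x}(y_i-u_i(x)-|x-x'|)$ is $1$-Lipschitz and satisfies $-u_i\le h-y_i\le u_i'$. Clipping it to $[0,1]$ does not increase $|h-y_i|$.
\end{proof}

\section{Smoothing defect of the Wasserstein distance}
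This section studies the smoothing defect
\[
\Delta_r(\alpha,\beta)=\W_2^2(\alpha,\beta)-\W_2^2(\G_r\alpha,\G_r\beta).
\]
Convolution contracts $\W_2$, so the defect is nonnegative and nondecreasing in $r$. \citet{ding2022} describe its decay as $r\to0$ for fixed discrete measures. There is no decay uniformly in the dimension: for each fixed $r>0$, we have $\Delta_r(\delta_0,\cN(0,I/d))\to1$ as $d\to\infty$. We show that the defect is nevertheless rigid.

The following Lemma splits four coupled vectors into structures simultaneously. The relative positions of the structures are unaffected by smoothing, and vectors with the same reference measure receive the same shape. The scale is chosen by an energy increment, as in the conditioning arguments of \citet{raghavendra2012} and \citet{eldan2020}.

\begin{lemma}[Common structures]\label{lem:common}
Let $0<\delta\le1/8$, $K\ge1$ and $0<r\le\delta^{220/\delta}/K$. Let $(X_a,Y_a)$, $1\le a\le4$, be square-integrable random vectors on one probability space. Assume that $Y_a-X_a\sim\cN(0,rI)$ is independent of $X_a$, that $H(\law X_a|\gamma_a)\le K$ for a log-concave $\gamma_a$, and that $\|Y_a-Y_b\|\le3$ for all $a,b$. Then, on an enlarged space, there are a $\sigma$-field $\cG$ and random vectors $\hat w_{ab}$ with $\|\hat w_{ab}\|\le3$ such that, for both $V=X$ and $V=Y$, the conditional laws $\rho_a^V=\law(V_a|\cG)$ satisfy
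\begin{align}
\|m(\rho_b^V)-m(\rho_a^V)-\hat w_{ab}\|&=O(\delta^{1/2})&&\text{for all }a,b,\label{eq:means}\\
\|\W_2(\bar\rho_a^V,\bar\rho_b^V)\|&=O(\delta^{1/4})&&\text{whenever }\gamma_a=\gamma_b.\label{eq:shapes}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the scale.} Put $w_{ab}=Y_b-Y_a$. Let $Z^b_t=tY_b+\mathsf B_t^b$, where the $\mathsf B^b$ are standard Brownian motions independent of each other and of all the given vectors, and let $Z_t=(Z_t^b)_{b\le4}$. Since $Z_t$ is a sufficient statistic for the observations up to time $t$, the function $e(t)=\sum_{a,b}\|\E[w_{ab}|Z_t]\|^2$ is nondecreasing. It is at most $12\cdot9=108$. Hence there is an integer $0\le j<\lceil108/\delta\rceil$ for which the times
\[
t_0=K\delta^{-2j},\qquad t_1=t_0/\delta,\qquad t_2=t_1/\delta
\]
satisfy $e(t_2)-e(t_0)\le\delta$. The assumption on $r$ gives $r\le1/t_2$. Define
\[
\hat w_{ab}=\E[w_{ab}|Z_{t_0}],\qquad\cG_t=\sigma(Z_{t_0},Z_t)\quad(t_0\le t\le t_1),\qquad\cG=\cG_{t_1}.
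\]
Fix $a$, and let $\Xi=Z^a_{t_2}-Z^a_{t_1}$ be a much more precise observation of $Y_a$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:stable}
\|\E[w_{ab}|\Xi,\cG_t]-\hat w_{ab}\|^2\le\delta .
\end{equation}

\emph{Step 2: a log-concave model.} We compare the true law $\PP$ with a law $\QQ$, depending on $a$, under which $X_a\sim\gamma_a$ and $Y_a\sim\cN(X_a,rI)$. Under $\QQ$, each $Z^b$ has drift $Y_a$ on $[0,t_0]$ and drift $Y_a+\hat w_{ab}$ on $[t_0,t_1]$, where $\hat w_{ab}$ is the same function of $Z_{t_0}$ as before. The process $Z^a$ has drift $Y_a$ on $[t_1,t_2]$. Unmarked expectations refer to $\PP$.

Extend $\QQ$ by giving the other $Y_b$ their true conditional law given $(X_a,Y_a)$. The chain rule and the formula for the relative entropy of Gaussian measures then show that, on the variables $(X_a,Y_a,\Xi,Z_{t_0},Z_t)$,
\begin{equation}\label{eq:crude}
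H(\PP|\QQ)\le K+\frac{t_0}2\sum_b\|w_{ab}\|^2+\frac{t-t_0}2\sum_b\|w_{ab}-\hat w_{ab}\|^2\le15t .
\end{equation}
Under $\QQ$, the likelihood of $(\Xi,Z_{t_0},Z_t)$ is a Gaussian function of $Y_a$ with precision $4t+t_2-t_1\ge t_2/2$. The posteriors of $Y_a$ and $X_a$ thus have the form $(\G_r\gamma_a)[\theta,v]$ and $\gamma_a[\theta,v+r]$, with $v+r\le3/t_2$. By Theorem \ref{thm:lc}(b), the chain rule and \eqref{eq:crude},
\begin{equation}\label{eq:fine}
\E\,\W_2^2\big(\PP(V_a\in\cdot\,|\Xi,\cG_t),\QQ(V_a\in\cdot\,|\Xi,\cG_t)\big)\le\frac{6}{t_2}\cdot15t_1=90\delta .
\end{equation}
On the observations $(\Xi,Z_{t_0},Z_{t_1})$ alone, the relative entropy $H_{\rm obs}$ is much smaller than \eqref{eq:crude}:
\begin{align}
H_{\rm obs}&\le15t_0+\frac12\sum_b\int_{t_0}^{t_1}\big\|\E[Y_b|\Xi,\cG_t]-\E_\QQ[Y_a|\Xi,\cG_t]-\hat w_{ab}\big\|^2dt\nonumber\\
&\le15t_0+4t_1(\delta+90\delta)=O(\delta t_1).\label{eq:obs}
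\end{align}
The first line uses \eqref{eq:crude} at $t=t_0$, and Theorem \ref{thm:verdu} conditionally on $(\Xi,Z_{t_0})$. The second line uses $Y_b=Y_a+w_{ab}$, \eqref{eq:stable} and \eqref{eq:fine}.

\emph{Step 3: the posteriors given $\cG$.} Put
\[
v=\frac1{4t_1},\qquad\Theta_a=v\sum_b\big(Z^b_{t_1}-(t_1-t_0)\hat w_{ab}\big).
\]
Under $\QQ$, the laws of $Y_a$ and $X_a$ given $\cG$ are $q_a^Y=(\G_r\gamma_a)[\Theta_a,v]$ and $q_a^X=\gamma_a[\Theta_a,v+r]$. Consider the intermediate measure $\rho'=\E[\QQ(V_a\in\cdot\,|\Xi,\cG)\,|\,\cG]$. Lemma \ref{lem:mono} and \eqref{eq:fine} give $\E\W_2^2(\rho_a^V,\rho')\le90\delta$. The measures $\rho'$ and $q_a^V$ are the images, under one kernel, of the $\PP$-law and the $\QQ$-law of $\Xi$ given $\cG$. Hence $\E H(\rho'|q_a^V)\le H_{\rm obs}$. Since $v+r\le1/t_1$, Theorem \ref{thm:lc}(b) and \eqref{eq:obs} give $\E\W_2^2(\rho',q_a^V)=O(\delta)$. We conclude that, for every $a$,
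\begin{equation}\label{eq:close}
\|\W_2(\rho_a^V,q_a^V)\|=O(\delta^{1/2}).
\end{equation}

\emph{Step 4: positions and shapes.} By \eqref{eq:close}, each of \eqref{eq:means} and \eqref{eq:shapes} holds for the $\rho_a^V$ if and only if it holds for the $q_a^V$. For $V=Y$, \eqref{eq:means} follows from $e(t_1)-e(t_0)\le\delta$. Next, the definition of $\Theta_a$ and the formula for a Gaussian posterior give
\[
\Theta_b-\Theta_a=(1-\delta)\hat w_{ab},\qquad m(q_a^Y)=(1-\tau)\,m(q_a^X)+\tau\Theta_a,\qquad\tau=\frac r{v+r}\le\frac12 .
\]
Therefore
\[
(1-\tau)\big(m(q_b^X)-m(q_a^X)-\hat w_{ab}\big)=\big(m(q_b^Y)-m(q_a^Y)-\hat w_{ab}\big)+\tau\delta\,\hat w_{ab},
\]
which proves \eqref{eq:means} for $V=X$. Finally, if $\gamma_a=\gamma_b$, then \eqref{eq:split}, \eqref{eq:lip} and \eqref{eq:means} give
\[
\E\,\W_2^2(\bar q_a^V,\bar q_b^V)\le\|\hat w_{ab}\|^2-\|m(q_b^V)-m(q_a^V)\|^2=O(\delta^{1/2}).\qedhere
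\]
\end{proof}

\begin{theorem}[Rigidity of the smoothing defect]\label{thm:rigid}
Let $\gamma,\gamma'$ be log-concave, and let $K\ge1$, $D>0$ and $0<\delta\le1/8$. Let $\alpha,\tilde\alpha,\beta,\tilde\beta\in\mathcal P_2(\R^d)$ be at pairwise $\W_2$-distance at most $D$. Assume that $H(\alpha|\gamma)$, $H(\tilde\alpha|\gamma)$, $H(\beta|\gamma')$ and $H(\tilde\beta|\gamma')$ are at most $K$. Then, for all $0<r\le D^2\delta^{220/\delta}/K$,
\[
|\Delta_r(\alpha,\beta)-\Delta_r(\tilde\alpha,\tilde\beta)|\le CD^2\delta^{1/4}.
\]
\end{theorem}
\begin{proof}
By scaling, let $D=1$. By the gluing lemma, we can realize $X_1\sim\alpha$, $X_2\sim\beta$, $X_3\sim\tilde\alpha$, $X_4\sim\tilde\beta$ and their smoothed versions $Y_a$ on one space, so that $(Y_1,Y_2)$, $(Y_1,Y_3)$ and $(X_3,X_4)$ are optimal couplings and $Y_4-Y_3=X_4-X_3$. Lemma \ref{lem:common} applies with $\gamma_1=\gamma_3=\gamma$ and $\gamma_2=\gamma_4=\gamma'$. Put $F_{ab}^V=\E\W_2^2(\rho_a^V,\rho_b^V)$. By Lemma \ref{lem:mono},
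\begin{equation}\label{eq:sandwich}
\W_2^2(\law V_a,\law V_b)\le F_{ab}^V\le\|V_a-V_b\|^2 .
\end{equation}
By optimality, $F^Y_{12}=\W_2^2(\G_r\alpha,\G_r\beta)\le1$ and $F^X_{34}=\W_2^2(\tilde\alpha,\tilde\beta)\le1$. For each $V$, the numbers $\|\W_2(\bar\rho_1^V,\bar\rho_2^V)\|$ and $\|\W_2(\bar\rho_3^V,\bar\rho_4^V)\|$ differ by $O(\delta^{1/4})$ by \eqref{eq:shapes}, and one of them is at most $1$. So \eqref{eq:split} and \eqref{eq:means} give
\begin{equation}\label{eq:swap}
F_{12}^V-F_{34}^V=\|\hat w_{12}\|^2-\|\hat w_{34}\|^2+O(\delta^{1/4}).
\end{equation}
Consequently,
\begin{align*}
\W_2^2(\alpha,\beta)-\W_2^2(\tilde\alpha,\tilde\beta)&\le F^X_{12}-F^X_{34}\\
&=F^Y_{12}-F^Y_{34}+O(\delta^{1/4})\\
&\le\W_2^2(\G_r\alpha,\G_r\beta)-\W_2^2(\G_r\tilde\alpha,\G_r\tilde\beta)+O(\delta^{1/4}).
\end{align*}
The first and third lines follow from \eqref{eq:sandwich}. The second line holds because the main term of \eqref{eq:swap} does not depend on $V$. Exchanging the two pairs completes the proof.
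\end{proof}

\section{Estimation bounds for the ability term}
We first estimate $\lambda_L$ itself, then trade precision in $L$ for fewer labels, and finally prove a lower bound.

\subsection{A dimension-free bound}
Consider a hidden transport problem, and let $1/\varepsilon\ge2$ be an integer. The proof has three parts. We localize the problem, we replace it by an entropic problem between structures, and we evaluate the latter by sampling.

\subsubsection{Localization}
The first step is a Gaussian version of the random cells of \citet{blum2018} and \citet{backurs2020}. Let $\phi$ be the density of $\cN(0,\varepsilon^{-2}I)$ and let $q=\phi*\sum_ip_i\gamma_i$. Put $A_i^\theta(dx)=\phi(\theta-x)A_i(dx)/q(\theta)$. This is again a hidden transport problem, with the same $a_i$, known weights, and structures $\gamma_i[\theta,\varepsilon^{-2}]$.

\begin{lemma}\label{lem:local}
If $\theta$ has density $q$, then $\OT(A)-\varepsilon\le\E\,\OT(A^\theta)\le\OT(A)$.
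\end{lemma}
\begin{proof}
The upper bound follows from $\E A^\theta=A$ and Lemma \ref{lem:dual}. For the lower bound, take a plan $\pi$ for $A$ carried by pairs with positive gain, so that $|x-x'|\le1$. Then $\min\{\phi(\theta-x),\phi(\theta-x')\}\pi/q(\theta)$ is a plan for $A^\theta$. Its expectation is at least $(1-\varepsilon)\pi$, because the two Gaussian measures are at total variation distance at most $\varepsilon$.
\end{proof}

\subsubsection{An entropic problem between structures}
Until the end of Lemma \ref{lem:sample}, we work with one localized problem and drop $\theta$ from its notation. Thus $\W_2^2(\alpha,\gamma_i)\le2\varepsilon^{-2}H(\alpha|\gamma_i)$ for all $\alpha$. Set
\[
B=k^2/\varepsilon^2,\qquad K=\log B,\qquad R=\sqrt{2K}/\varepsilon,\qquad D=1+4R,\qquad J=\lceil BD^2\rceil .
\]
Every probability measure $\alpha\le B\gamma_i$ has $H(\alpha|\gamma_i)\le K$ and $\W_2(\alpha,\gamma_i)\le R$. Call $(i,j)$ \emph{close} if $\W_2(\gamma_i,\gamma_j)\le1+2R$. In that case, if $\alpha\le B\gamma_i$ and $\beta\le B\gamma_j$, the measures $\alpha,\beta,\gamma_i,\gamma_j$ are at pairwise distance at most $D$.

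Let $\delta$ be the largest number in $(0,1/8]$ for which the error in Theorem \ref{thm:rigid} is at most $\varepsilon^2$, and set
\[
r_0=\min\Big\{\frac{D^2\delta^{220/\delta}}K,\ \frac{\varepsilon^4}{2KD^2}\Big\},\qquad s=\frac{r_0}{2J}.
\]
These numbers depend only on $k$ and $\varepsilon$, and
\begin{equation}\label{eq:params}
\frac{k^2D^2}J\le\varepsilon^2,\qquad2s\le\frac{\varepsilon^2}{BK},\qquad\log\frac1s\le\Big(\frac{\log 2k}\varepsilon\Big)^{O(1)}.
\end{equation}
The sum of $\Delta_t(\gamma_i,\gamma_j)$ over close pairs is nondecreasing in $t$ and lies in $[0,k^2D^2]$. So it increases by at most $\varepsilon^2$ on one of the $J$ intervals of length $s$ that divide $[r_0/2,r_0]$. Let $[r,r+s]$ be the first such interval, and put $\Delta_{ij}=\Delta_r(\gamma_i,\gamma_j)$. For close $(i,j)$ and probability measures $\alpha\le B\gamma_i$, $\beta\le B\gamma_j$, Theorem \ref{thm:rigid} gives
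\begin{equation}\label{eq:pyth}
\big|\W_2^2(\alpha,\beta)-\W_2^2(\G_t\alpha,\G_t\beta)-\Delta_{ij}\big|\le2\varepsilon^2,\qquad t\in\{r,r+s\}.
\end{equation}
The numbers $r$ and $\Delta_{ij}$ do not depend on the hidden data.

Let $\kappa_i$ be the law of two independent draws from $\cN(\zeta,sI)$ with a common center $\zeta\sim\G_r\gamma_i$. The next Lemma shows that entropy relative to $\kappa_i$ measures transport cost. It is a quantitative form of the small-noise limit of the Schr\"odinger problem \citep{leonard2014}, and part (a) follows the argument of \citet{marton1996}.

\begin{lemma}[Entropy and transport cost]\label{lem:entropy}
\leavevmode
\begin{enumerate}[(a)]
\item Every $\pi\in\mathcal P_2(\R^d\times\R^d)$ satisfies $\W_2^2(\pi^{(1)},\pi^{(2)})\le4sH(\pi|\kappa_i)$.
\item If $(i,j)$ is close and $\alpha\le B\gamma_i$, $\beta\le B\gamma_j$ are probability measures, then some coupling $\pi$ of $\G_{r+s}\alpha$ and $\G_{r+s}\beta$ satisfies $4sH(\pi|\kappa_i)+\Delta_{ij}\le\W_2^2(\alpha,\beta)+4\varepsilon^2$.
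\end{enumerate}
\end{lemma}
\begin{proof}
(a) Adjoin $\zeta$ to $\pi$, with its conditional law given the two draws in the construction of $\kappa_i$. This leaves the relative entropy unchanged. Let $\rho,\varrho$ be the conditional laws of the two coordinates given $\zeta$. Then
\[
H(\pi|\kappa_i)\ge\E\big[H(\rho|\cN(\zeta,sI))+H(\varrho|\cN(\zeta,sI))\big]\ge\frac{\E\W_2^2(\rho,\varrho)}{4s}\ge\frac{\W_2^2(\pi^{(1)},\pi^{(2)})}{4s}.
\]
The first inequality is the chain rule together with superadditivity for a product reference measure. The second uses Theorem \ref{thm:lc}(b) and the triangle inequality. The third is Lemma \ref{lem:mono}.

(b) Let $(z,z')$ be an optimal coupling of $\G_r\alpha$ and $\G_r\beta$. Add independent $\cN(0,sI)$ vectors to $z$ and $z'$, and let $\pi$ be the law of the result. Take $\zeta=(z+z')/2$ as the center. By \eqref{eq:HW} and Theorem \ref{thm:lc}(c), $H(\law\zeta|\G_r\gamma_i)\le D^2/(2r)$. The chain rule and convexity give
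\[
H(\pi|\kappa_i)\le\frac{D^2}{2r}+\frac{\|z-\zeta\|^2+\|z'-\zeta\|^2}{2s}=\frac{D^2}{2r}+\frac{\W_2^2(\G_r\alpha,\G_r\beta)}{4s}.
\]
Since $s/r\le1/J$, the claim follows from \eqref{eq:params} and \eqref{eq:pyth}.
\end{proof}

A \emph{type} is a triple $e=(i,j,\ell)$ with $(i,j)$ close and $\ell\in\{\varepsilon,2\varepsilon,\dots,1\}$. There are at most $\varepsilon B$ types. Put
\[
\eta_e=\frac{2s}\ell\le\frac\varepsilon{BK},\qquad\chi_e=g_{ij}-\frac\ell2-\frac{\Delta_{ij}}{2\ell}.
\]
For functions $u_i,u_i':\R^d\to[0,1]$, define
\[
\Psi(u,u')=\sum_i\int(u_i+u_i')\,d\G_{r+s}A_i+\sum_e\eta_e\int\exp\Big(\frac{\chi_e-u_i(\theta)-u_j'(\theta')}{\eta_e}\Big)d\kappa_i(\theta,\theta').
\]
This is the dual objective of an entropy-regularized transport problem \citep{cuturi2013} between the structures $\gamma_i[\theta,r+s]$. The hidden data enter only through their averages over these structures:
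\begin{equation}\label{eq:abar}
\G_{r+s}A_i=p_i\bar a_i\,\G_{r+s}\gamma_i,\qquad\bar a_i(\theta)=\int a_i\,d\gamma_i[\theta,r+s].
\end{equation}

It is convenient to regard $w=(u,u')$ as one function on $\Omega=\R^d\times\{1,\dots,k\}\times\{1,2\}$. Let $\nu$ be the measure equal to $p_i\G_{r+s}\gamma_i$ on each of the two copies of $\R^d$ with index $i$. For $e=(i,j,\ell)$, let $\kappa_e$ be $\kappa_i$ placed on the pairs $((\theta,i,1),(\theta',j,2))$, and let $\pi_e^w$ be $\kappa_e$ weighted by the exponential in $\Psi$. Set
\[
\omega=\nu+\sum_e(\kappa_e^{(1)}+\kappa_e^{(2)}),\qquad\mathsf c=\bar a\,\frac{d\nu}{d\omega},\qquad\mathsf b_w=\frac d{d\omega}\sum_e\big((\pi_e^w)^{(1)}+(\pi_e^w)^{(2)}\big).
\]
On the box $\{0\le w\le1\}\subset L^2(\omega)$, the functional $\Psi$ is convex and continuous, with gradient $\mathsf c-\mathsf b_w$. It therefore has a minimizer $w^*$, and almost everywhere
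\begin{equation}\label{eq:kkt}
\mathsf b_{w^*}\le\mathsf c\ \text{ on }\{w^*<1\},\qquad\mathsf b_{w^*}\ge\mathsf c\ \text{ on }\{w^*>0\}.
\end{equation}

\begin{lemma}\label{lem:surrogate}
$\OT(A)-4\varepsilon\le\min\Psi\le\OT(A)+14\varepsilon$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Take a plan for $A$ carried by pairs with positive gain. Split it into pieces according to $i$, $j$ and the smallest $\ell\in\{\varepsilon,\dots,1\}$ with $|x-x'|\le\ell$. Discard the pieces of mass less than $1/B$, whose total mass is at most $\varepsilon$. A remaining piece has mass $m_e$ and normalized marginals $\alpha_e\le B\gamma_i$ and $\beta_e\le B\gamma_j$, with $\W_2(\alpha_e,\beta_e)\le\ell$. In particular $(i,j)$ is close. The gain of the original plan is at most $\sum_em_e(g_{ij}-\ell)+2\varepsilon$. Let $\pi_e$ be the coupling given by Lemma \ref{lem:entropy}(b). For all $u,u'$,
\begin{align*}
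\Psi(u,u')&\ge\sum_em_e\Big(\int(u_i+u_j')\,d\pi_e+\eta_e\log\int e^{(\chi_e-u_i-u_j')/\eta_e}d\kappa_i\Big)\\
&\ge\sum_em_e\big(\chi_e-\eta_eH(\pi_e|\kappa_i)\big)\\
&\ge\sum_em_e\Big(g_{ij}-\frac\ell2-\frac{\ell^2+4\varepsilon^2}{2\ell}\Big)\ge\sum_em_e(g_{ij}-\ell)-2\varepsilon .
\end{align*}
The first line uses the marginal constraints and the inequality $t\ge m\log t$ for $t>0$ and $0\le m\le1$. The second line is the variational formula for relative entropy. The third line is Lemma \ref{lem:entropy}(b).

\emph{Upper bound.} Let $w^*=(u,u')$. The second condition in \eqref{eq:kkt} gives
\[
\min\Psi\le\sum_e\int(u_i+u_j'+\eta_e)\,d\pi_e^{w^*},
\]
and the integrands are at most $3$. Where $u_i=1$ or $u_j'=1$, the density of $\pi_e^{w^*}$ with respect to $\kappa_i$ is at most $e^{-\ell^2/(4s)}\le4s/\varepsilon^2\le2/B$. Remove these parts, and then remove the types whose remaining mass is less than $1/B$. This lowers the sum by at most $9\varepsilon$. Write what remains as $m_e\pi_e$, with $\pi_e$ a probability measure and $m_e\ge1/B$. By the first condition in \eqref{eq:kkt},
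\begin{equation}\label{eq:feas}
\sum_{j,\ell}m_e\pi_e^{(1)}\le\G_{r+s}A_i,\qquad\sum_{i,\ell}m_e\pi_e^{(2)}\le\G_{r+s}A_j .
\end{equation}
In particular $\sum_em_e\le1$. Moreover, $u_i+u_j'=\chi_e-\eta_e\log(m_e\,d\pi_e/d\kappa_i)$ holds $\pi_e$-almost everywhere, and $\eta_e(1-\log m_e)\le2\varepsilon$. Hence
\begin{equation}\label{eq:upper}
\min\Psi\le\sum_em_e\big(\chi_e-\eta_eH(\pi_e|\kappa_i)\big)+11\varepsilon .
\end{equation}

We now pass from structures back to points. Draw $\theta\sim\pi_e^{(1)}$ and then $x\sim a_i\gamma_i[\theta,r+s]/\bar a_i(\theta)$, and let $\alpha_e$ be the law of $x$. By \eqref{eq:abar} and \eqref{eq:feas}, the joint laws of $(x,\theta)$, weighted by $m_e$ and summed over $j,\ell$, are dominated by $A_i(dx)\,\cN(x,(r+s)I)(d\theta)$. Thus $\sum_{j,\ell}m_e\alpha_e\le A_i$ and $\alpha_e\le B\gamma_i$. Also, each joint law has entropy at most $K$ relative to $\gamma_i(dx)\,\cN(x,(r+s)I)(d\theta)$. Theorem \ref{thm:lc}(b), applied conditionally on $x$, and Lemma \ref{lem:mono} give
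\[
\W_2(\pi_e^{(1)},\G_{r+s}\alpha_e)\le\sqrt{2r_0K}\le\varepsilon^2/D .
\]
Define $\beta_e$ from $\pi_e^{(2)}$ in the same way. Since $\W_2(\G_{r+s}\alpha_e,\G_{r+s}\beta_e)\le D$, Lemma \ref{lem:entropy}(a) and \eqref{eq:pyth} yield $4sH(\pi_e|\kappa_i)+\Delta_{ij}\ge\W_2^2(\alpha_e,\beta_e)-6\varepsilon^2$. Therefore
\[
\chi_e-\eta_eH(\pi_e|\kappa_i)\le g_{ij}-\frac\ell2-\frac{\W_2^2(\alpha_e,\beta_e)}{2\ell}+3\varepsilon\le g_{ij}-\W_1(\alpha_e,\beta_e)+3\varepsilon .
\]
The $\W_1$-optimal couplings of $\alpha_e$ and $\beta_e$, weighted by $m_e$, form a plan for $A$. Together with \eqref{eq:upper}, this proves the upper bound.
\end{proof}

\subsubsection{Evaluation from finitely many labels}
We minimize $\Psi$ by a variant of iterative scaling \citep{darroch1972}. The iterates are evaluated only where they are needed, as in the local simulation of \citet{parnas2007}.

\begin{lemma}\label{lem:sample}
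The number $\min\Psi$ can be estimated with expected error $O(\varepsilon)$ from $\exp(s^{-O(1)})$ probes. Each probe $(i,x)$ is made at a point drawn from some $\gamma_i[\theta,r+s]$.
\end{lemma}
\begin{proof}
Put $\eta=2s\le\eta_e$. Starting from $w_0=1$, define
\begin{equation}\label{eq:iter}
w_{t+1}=\operatorname{clip}_{[0,1]}\Big(w_t+\frac\eta4\cdot\frac{\mathsf b_{w_t}-\mathsf c}{1+\mathsf b_{w_t}+\mathsf c}\Big).
\end{equation}
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that, whenever $|f|\le\eta/4$,
\begin{equation}\label{eq:descent}
\Psi(w_t+f)-\Psi(w_t)\le\int\Big((\mathsf c-\mathsf b_{w_t})f+\frac2\eta(1+\mathsf b_{w_t}+\mathsf c)f^2\Big)d\omega .
\end{equation}
The increment $f=w_{t+1}-w_t$ has $|f|\le\eta/4$, and it minimizes the right side among all $f$ with $0\le w_t+f\le1$. So $\Psi(w_t)$ is nonincreasing and at most $\Psi(w_0)\le3$. It follows that $\int\mathsf b_{w_t}d\omega\le6/\eta$. Also $\int(1+\mathsf c)\,d\omega\le4+2\varepsilon B\le4/\eta$.

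Let $\Gamma_t=\Psi(w_t)-\min\Psi$. Evaluate the right side of \eqref{eq:descent} at $f=\tau(w^*-w_t)$ with $\tau=\eta^2\Gamma_t/40\le1$. By convexity,
\[
\Gamma_{t+1}-\Gamma_t\le-\tau\Gamma_t+20\tau^2/\eta^2=-\eta^2\Gamma_t^2/80 .
\]
Hence $\Gamma_T\le\varepsilon$ for $T=\lceil240/(\eta\varepsilon)^2\rceil$.

We now define a random approximation $\hat w_t(z)$ by recursion, with $\hat w_0=1$. Disintegrating the measures $\kappa_e$ and their transposes with respect to $\omega$ gives a known subprobability kernel $\mathsf P$ such that
\[
\mathsf b_w(z)=\sum_e\int e^{(\chi_e-w(z)-w(z'))/\eta_e}\,\mathsf P(z;e,dz').
\]
To compute $\hat w_{t+1}(z)$, replace this expression by an average over $n$ draws from $\mathsf P(z;\cdot)$, where a draw contributes zero with the missing probability. Obtain the values at $z$ and at the drawn points from $n+1$ recursive calls to $\hat w_t$, with fresh randomness. Estimate $\mathsf c(z)$ from $n$ probes by \eqref{eq:abar}, and apply \eqref{eq:iter}.

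Put $\Lambda=e^{1/\eta}$. The exponentials are bounded by $\Lambda$ and are $(\Lambda/\eta)$-Lipschitz in each value of $w$. The fraction in \eqref{eq:iter} is $1$-Lipschitz in each of $\mathsf b,\mathsf c\ge0$. Thus $E_t=\sup_z\E|\hat w_t(z)-w_t(z)|$ satisfies
\[
E_{t+1}\le(1+\Lambda)E_t+\Lambda/\sqrt n,\qquad\text{so that}\qquad E_T\le(1+\Lambda)^T/\sqrt n .
\]
Finally, estimate each of the $O(B)$ integrals in $\Psi(w_T)$ from $n$ samples, using $\hat w_T$ in place of $w_T$ and an independent probe in place of $\bar a$. The expected error is $O(B\Lambda(E_T+n^{-1/2}))$, which is at most $\varepsilon$ for some $n=\Lambda^{O(T)}$. The number of probes is $O(B(n+1)^{T+1})=\exp(O(T^2/\eta))$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Dimension-free estimation]\label{thm:main}
Let $k\ge1$, $0<\varepsilon\le1/2$ and
\[
Q(k,\varepsilon)=\exp\exp\Big(\big(\varepsilon^{-1}\log 2k\big)^C\Big).
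\]
\begin{enumerate}[(a)]
\item In every hidden transport problem with $k$ structures, $\OT(A)$ can be estimated with expected error at most $\varepsilon$ from $Q(k,\varepsilon)$ probes.
\item For every $d$ and $L$, there is an active estimator $\hat\lambda$ that requests at most $Q(k,\varepsilon)$ labels and satisfies, for all $(k,\iota)$-structured domains,
\[
\E|\hat\lambda-\lambda_L|\le\varepsilon+2L\iota .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$ when $1/\varepsilon$ is an integer.

(a) Draw $\varepsilon^{-2}$ independent points $\theta$ with density $q$. Apply Lemma \ref{lem:sample} to each problem $A^\theta$, whose parameters and kernels are measurable functions of $\theta$, and average the results. By Lemmas \ref{lem:surrogate} and \ref{lem:sample}, each result has expected error $O(\varepsilon)$ as an estimate of $\OT(A^\theta)\in[0,1]$. By Lemma \ref{lem:local}, the average has expected error $O(\varepsilon)$ as an estimate of $\OT(A)$. The number of probes follows from \eqref{eq:params}.

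(b) By Remark \ref{rem:reduce}, let $\iota=0$ and $L=1$. Round the labels to the $n=1+1/\varepsilon$ values $0,\varepsilon,\dots,1$, which changes $\lambda_1$ by at most $2\varepsilon$. Form a hidden transport problem indexed by the pairs $(i,y)$, with structures $\gamma_i$, weights $p_i/n$ and gains $y-y'$. Let $a_{(i,y)}(x)$ be the conditional probability of the rounded label $y$ at $x$ under $(\cS+\cT)/2$. One label request implements one probe, and the probed points have laws absolutely continuous with respect to $\mu$. Lemma \ref{lem:dual} gives $\lambda_1=2n\,\OT(A)$ for the rounded labels. Apply (a) with $kn$ structures and accuracy $\varepsilon^2$.
\end{proof}

\begin{corollary}[Finite samples]\label{cor:pool}
Suppose that the domains are $(k,\iota)$-structured but unknown. The learner receives $m$ independent examples from each domain, with their labels hidden. By revealing at most $Q(k,\varepsilon)$ of these labels, it can achieve
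\[
\E|\hat\lambda-\lambda_L|\le3\varepsilon+2L\iota+2\,\E\big[\W(\hat\cS,\cS)+\W(\hat\cT,\cT)\big].
\]
Here $\hat\cS,\hat\cT$ are the empirical domains, and $\W$ is the $1$-Wasserstein distance for the metric $L|x-x'|+|y-y'|$. The last term tends to zero as $m\to\infty$.
\end{corollary}
\begin{proof}
Let $\xi=\W(\hat\cS,\cS)+\W(\hat\cT,\cT)$. The empirical ability term is within $\xi$ of $\lambda_L$, and the empirical domains are $(k,\iota+\xi/(2L))$-structured. Choose a mixture whose distance to the empirical marginal is within $\varepsilon/L$ of the best possible, and apply Theorem \ref{thm:main}(b) to $\hat\cS,\hat\cT$. Finally, $\E\xi\to0$ because both domains have finite first moments.
\end{proof}

The same theorem finds which classes should be aligned, without clustering the target by class.

\begin{corollary}[Distance between the true classes]\label{cor:hw}
Let the domains be $(k,0)$-structured, with finitely many classes, each of probability at least $p>0$ in each domain. Let $\rho_y,\varrho_y$ be the class-conditional laws in the source and the target, and let $\varphi_\cS,\varphi_\cT$ be the uniform measures on these two families. Use the ground metric $\min\{1,L|x-x'|\}$. With probability at least $2/3$, all the distances $\W_1(\rho_y,\varrho_{y'})$, and hence $\HW_1(\varphi_\cS,\varphi_\cT)$, can be estimated within $\varepsilon$ from a number of labels that depends only on $k,p,\varepsilon$.
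\end{corollary}
\begin{proof}
Let $L=1$, and suppose first that the class probabilities are known. The measures $p\rho_y/2$ and $p\varrho_{y'}/2$ have densities at most $1$ with respect to $\mu$, and one label gives a probe of either density. Place these densities on two copies of the mixture, each of weight $1/2$. Take gain $1$ from the first copy to the second, and gain $0$ otherwise. Then $\OT(A)=\frac p4(1-\W_1(\rho_y,\varrho_{y'}))$. The functional $\OT$ is monotone and homogeneous, so it is enough to know the class probabilities within a factor $1\pm c\varepsilon$. This takes a number of labels depending only on $p$ and $\varepsilon$. Apply Theorem \ref{thm:main}(a) with accuracy $c\varepsilon p^3$ to each of the at most $p^{-2}$ pairs, and use Markov's inequality.
\end{proof}

\begin{remark}\label{rem:learning}
Neither learning nor estimation from random labeled examples is dimension-free, even for $k=1$. Let both marginals be uniform on $[-10d,10d]^d$, and let the source labels be fair coins, so that $\epsilon_\cS\equiv1/2$. Give each orthant one independent random bit as its target label. These labels are $1$-Lipschitz on $\{\min_i|x_i|\ge1/2\}$, so $\lambda_1\le1/2+1/20$. Yet every learner that requests $o(2^d)$ labels has expected target risk $1/2-o(1)$. Moreover, $o(2^{d/2})$ random examples lie in distinct orthants with high probability. They cannot distinguish this target from pure noise, for which $\lambda_1=1$.
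\end{remark}

\subsection{A bound with polynomially many labels}
The second estimator uses a single decomposition of $\mu$, built without labels, in which every Lipschitz hypothesis is nearly constant on a typical structure. Decompositions into concentrated pieces with an entropy budget appear in \citet{austin2018} and \citet{eldan2020}. We also need the assignment of points to structures to be Lipschitz.

\begin{lemma}[Lipschitz decomposition]\label{lem:decomp}
Let $\mu$ be a mixture of $k$ log-concave measures on $\R^d$, or any probability measure on a metric space with $k$ points. Let $x\sim\mu$ and $n=\lceil5\varepsilon^{-2}\log 2k\rceil$. There is a random observation $O$ of $x$ such that:
\begin{enumerate}[(a)]
\item $\E\sup_{h\in\cH_1}\Var(h(x)|O)\le\varepsilon^2$;
\item the law of $O$ given $x$ is a $2\sqrt n$-Lipschitz function of $x$ in total variation.
\end{enumerate}
\end{lemma}
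\begin{proof}
Let $i$ be the mixture component of $x$, let $v=1/(4n)$, and observe $\Theta\sim\cN(x,vI)$. For $t=1,\dots,n$, observe $O_t\sim\cN(f_t(x),1)$. Here $f_t\in\cH_1$ is chosen so that its variance given $\cF_{t-1}=\sigma(\Theta,O_1,\dots,O_{t-1})$ is at least half the supremum over $\cH_1$. The choice is measurable if we take the first such function in a countable family that is dense for pointwise convergence. Put $V_t=\E\Var(f_t(x)|\cF_{t-1})$, and write $I$ for mutual information.

Given $\cF_{t-1}$, Hoeffding's lemma bounds the logarithmic moment generating function of the centered variable $O_t$ by $5\tau^2/8$. The variational formula for relative entropy, with linear test functions, gives $I(x;O_t|\cF_{t-1})\ge\frac25V_t$. Hence, with $I_0=I(x;O_1,\dots,O_n|\Theta,i)$,
\[
\frac25\sum_tV_t\le I(x;O_1,\dots,O_n|\Theta)\le\log k+I_0 .
\]
Let $\bar f_t=\int f_t\,d\gamma_i[\Theta,v]$. Then
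\[
I_0\le\frac12\sum_t\E(f_t(x)-\bar f_t)^2\le\frac n2\cdot4v\Big(I_0+\frac{\log2}2\Big).
\]
The first inequality compares the law of each $O_t$ with $\cN(\bar f_t,1)$, and it shows that $I_0$ is finite. The second applies the variational formula and Theorem \ref{thm:lc}(b) to $(f_t-\bar f_t)^2/(4v)$, conditionally on $i$ and $\cF_{t-1}$. It follows that $I_0\le\log2$. So some $t$ has $2V_t\le5\log(2k)/n\le\varepsilon^2$, and $O=(\Theta,O_1,\dots,O_{t-1})$ satisfies (a).

By the chain rule, the relative entropy between the laws of $O$ given $x$ and given $x'$ is at most $(2n+n/2)|x-x'|^2$. Pinsker's inequality gives (b). On a space with $k$ points, omit $\Theta$ and take $i=x$, so that $I_0=0$.
\end{proof}

\begin{theorem}[Estimation with a relaxed Lipschitz constant]\label{thm:few}
Let $0<\varepsilon\le1/2$ and $\sigma=C\sqrt{\log 2k}/\varepsilon$. There is an active estimator that makes $O(\varepsilon^{-4})$ requests, all chosen before any label is seen, such that for all $(k,\iota)$-structured domains, with probability at least $2/3$,
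\[
\lambda_{\sigma L}-\varepsilon-2\sigma L\iota\le\hat\lambda\le\lambda_L+\varepsilon+2L\iota .
\]
The same holds with $\iota=0$ for arbitrary domains on any metric space with $k$ points.
\end{theorem}
\begin{proof}
By Remark \ref{rem:reduce}, let $\iota=0$ and $L=1$. Draw $(x,y)\sim(\cS+\cT)/2$, and draw $O$ from $x$ as in Lemma \ref{lem:decomp}. Let $z(O)$ be the smallest conditional median of $y$ given $O$, and put $M=\E|y-z(O)|$. For every $h\in\cH_1$, part (a) of the Lemma gives
\[
M\le\E\big|y-\E[h(x)|O]\big|\le\E|y-h(x)|+\varepsilon .
\]
By part (b), the function $h^*(x)=\E[z(O)|x]$ belongs to $\cH_{2\sqrt n}$. Since $y$ and $O$ are independent given $x$, Jensen's inequality gives $\E|y-h^*(x)|\le M$. Thus $\lambda_{2\sqrt n}\le2M\le\lambda_1+2\varepsilon$.

To estimate $M$, draw $m$ independent copies of $O$. For each copy, request the labels of $m$ points drawn from the law of $x$ given $O$, and compute their mean absolute deviation from their median. This deviation is $1$-Lipschitz for $\W_1$ on $[0,1]$, and the empirical law of $m$ labels is at expected $\W_1$-distance at most $m^{-1/2}$ from the true law. The average of the $m$ values therefore estimates $M$ with expected error $O(m^{-1/2})$. Take $m=O(\varepsilon^{-2})$, apply Markov's inequality, and rescale $\varepsilon$.
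\end{proof}

\subsection{A lower bound}
We finally show that the number of structures cannot be ignored.

\begin{theorem}\label{thm:lower}
Let both marginals be uniform on $\{0,1\}^d$, so that $k=2^d$. Let $Q\ge1$, $\sigma\ge1$ and $L=1/(2\sigma)$. Suppose that an active estimator requests at most $Q$ target labels and guarantees, for all domains with these marginals,
\[
\PP\big(\lambda_{\sigma L}-\tfrac1{20}\le\hat\lambda\le\lambda_L+\tfrac1{20}\big)\ge\tfrac23 .
\]
Then $\sigma Q^2\ge c\sqrt{\log k}$ for the Hamming metric, and $\sigma Q\ge c(\log k)^{1/4}$ for the Euclidean metric.
\end{theorem}
\begin{proof}
Let the source labels be fair coins. Put $m=300Q^2$ and $\beta=1/(1000m)$. If the conclusion fails with $c$ small enough, then $\beta\sqrt d\ge2\sigma$ in the Hamming case and $\beta\sqrt d\ge2\sigma^2$ in the Euclidean case.

Draw independent uniform $\xi_l\in\{-1,1\}^d$ and $U_l\in[0,1]$ for $l\le m$, and put $F_l(x)=\langle\xi_l,x\rangle/\sqrt d+U_l$. The \emph{cell} of $x$ is $(\lfloor F_l(x)\rfloor)_{l\le m}$. Give each cell an independent fair bit, and let $f_0(x)$ be the bit of the cell of $x$. Let $f_1(x)=f_0(x)\oplus x_j$ for an independent uniform coordinate $j$.

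Call $x$ \emph{safe} if every $F_l(x)$ is at distance at least $\beta$ from the integers. By Markov's inequality, with probability at least $24/25$ the unsafe points have measure at most $1/20$. Assume that this happens. Safe points in different cells differ in at least $2\beta\sqrt d$ coordinates, so they are at distance at least $2\sigma$. Hence $f_0$ agrees on the safe points with a member of $\cH_L$, and the target labels $f_0$ give $\lambda_L\le0.55$. On the other hand, flipping coordinate $j$ of a safe point preserves its cell and changes $f_1$. The errors of any $h\in\cH_{1/2}$ at these two points add up to at least $1/2$. So the target labels $f_1$ give $\lambda_{\sigma L}\ge\frac12+\frac14\cdot\frac{19}{20}>0.7$. The event $\hat\lambda\le0.6$ thus has probability at least $0.64$ under $f_0$ and at most $0.36$ under $f_1$.

Fix the randomness of the estimator and the source labels, so that it becomes a decision tree of depth at most $Q$. Given the cells and $j$, the first request in a cell returns a fresh fair bit in both experiments. The two experiments can therefore be coupled until two requested points lie in one cell and differ in coordinate $j$. We bound the probability of this event under $f_0$, where $j$ is independent of the run.

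The requested pairs that differ in at most $d/(20Q^2)$ coordinates contribute at most $1/20$. Now fix a pair that differs in $n>d/(20Q^2)$ coordinates. By the Paley--Zygmund inequality, $|\langle\xi_l,x-x'\rangle|\ge\sqrt n/2$ with probability at least $3/16$. So each $\lfloor F_l\rfloor$ separates the pair with probability at least $\frac3{32}\sqrt{n/d}\ge1/(50Q)$. At most $2^QQ^2$ pairs lie on a common branch of the tree, and they contribute at most $2^QQ^2e^{-6Q}\le1/20$. The two experiments are thus at total variation distance at most $0.1<0.64-0.36$, a contradiction.
\end{proof}

For fixed accuracy and a bounded number of labels, the factor $\sqrt{\log k}$ in Theorem \ref{thm:few} is therefore optimal among metric spaces with $k$ points. The Euclidean case with $\sigma=1$ shows that Theorem \ref{thm:main} cannot hold for arbitrary marginals, since $\Omega(d^{1/4})$ labels are then needed.

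\section{Conclusion}
We have shown that the ability term of Lipschitz hypotheses can be estimated from a number of labels governed by the number of log-concave structures in the marginals, with no dependence on the dimension. One can thus check whether a good joint hypothesis exists in situations where finding it takes exponentially many labels. The hierarchical point of view enters twice: it proves the rigidity of the smoothing defect, and it supplies the structures on which the labels are averaged.

Three questions remain open.
\begin{itemize}
\item The bound in Theorem \ref{thm:main} is doubly exponential. One exponential comes from the choice of scale in Lemma \ref{lem:common}, and it would disappear if Theorem \ref{thm:rigid} held with a polynomial rate in $r$.
\item In Euclidean space, the best relaxation of the Lipschitz constant for a bounded number of labels lies between $(\log k)^{1/4}$ and $(\log k)^{1/2}$.
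\item Our estimators use unlabeled data and computation freely. It would be useful to know whether both can be made polynomial in $d$, for instance for Gaussian mixtures.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Austin(2018)]{austin2018} T.~Austin. Measure concentration and the weak Pinsker property. \emph{Publications Math\'ematiques de l'IH\'ES}, 128, 2018.
\bibitem[Backurs et~al.(2020)]{backurs2020} A.~Backurs, A.~Blum, and N.~Gupta. Active local learning. In \emph{COLT}, 2020.
\bibitem[Balcan et~al.(2012)]{balcan2012} M.-F.~Balcan, E.~Blais, A.~Blum, and L.~Yang. Active property testing. In \emph{FOCS}, 2012.
\bibitem[Ben-David et~al.(2010)]{bendavid2010} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W.~Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79, 2010.
\bibitem[Bhagoji et~al.(2019)]{bhagoji2019} A.~N.~Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.
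\bibitem[Bizeul and Klartag(2025)]{bizeul2025} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem[Blum and Hu(2018)]{blum2018} A.~Blum and L.~Hu. Active tolerant testing. In \emph{COLT}, 2018.
\bibitem[Bobkov and Ledoux(2000)]{bobkov2000} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis}, 10, 2000.
\bibitem[Cuturi(2013)]{cuturi2013} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.
\bibitem[Darroch and Ratcliff(1972)]{darroch1972} J.~N.~Darroch and D.~Ratcliff. Generalized iterative scaling for log-linear models. \emph{Annals of Mathematical Statistics}, 43, 1972.
\bibitem[Ding and Niles-Weed(2022)]{ding2022} Y.~Ding and J.~Niles-Weed. Asymptotics of smoothed Wasserstein distances in the small noise regime. arXiv:2206.06452, 2022.
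\bibitem[El~Alaoui and Montanari(2022)]{elalaoui2022} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.
\bibitem[El~Hamri et~al.(2022)]{elhamri2022} M.~El~Hamri, Y.~Bennani, and I.~Falih. Theoretical guarantees for domain adaptation with hierarchical optimal transport. arXiv:2210.13331, 2022.
\bibitem[Eldan(2020)]{eldan2020} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.
\bibitem[Goldfeld and Greenewald(2020)]{goldfeld2020} Z.~Goldfeld and K.~Greenewald. Gaussian-smoothed optimal transport: Metric structure and statistical efficiency. In \emph{AISTATS}, 2020.
\bibitem[Kearns and Ron(2000)]{kearns2000} M.~Kearns and D.~Ron. Testing problems with sublearning sample complexity. \emph{Journal of Computer and System Sciences}, 61, 2000.
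\bibitem[Kong and Valiant(2018)]{kong2018} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Kothari et~al.(2014)]{kothari2014} P.~Kothari, A.~Nayyeri, R.~O'Donnell, and C.~Wu. Testing surface area. In \emph{SODA}, 2014.
\bibitem[Lange et~al.(2026)]{lange2026} J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
\bibitem[L\'eonard(2014)]{leonard2014} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete and Continuous Dynamical Systems}, 34, 2014.
\bibitem[Marton(1996)]{marton1996} K.~Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. \emph{Annals of Probability}, 24, 1996.
\bibitem[McCann(1997)]{mccann1997} R.~J.~McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 1997.
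\bibitem[Neeman(2014)]{neeman2014} J.~Neeman. Testing surface area with arbitrary accuracy. In \emph{STOC}, 2014.
\bibitem[Otto and Villani(2000)]{otto2000} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173, 2000.
\bibitem[Parnas and Ron(2007)]{parnas2007} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science}, 381, 2007.
\bibitem[Pr\'ekopa(1973)]{prekopa1973} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem[Raghavendra and Tan(2012)]{raghavendra2012} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem[Redko et~al.(2017)]{redko2017} I.~Redko, A.~Habrard, and M.~Sebban. Theoretical analysis of domain adaptation with optimal transport. In \emph{ECML PKDD}, 2017.
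\bibitem[Shen et~al.(2018)]{shen2018} J.~Shen, Y.~Qu, W.~Zhang, and Y.~Yu. Wasserstein distance guided representation learning for domain adaptation. In \emph{AAAI}, 2018.
\bibitem[Talagrand(1996)]{talagrand1996} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6, 1996.
\bibitem[Verd\'u(2010)]{verdu2010} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory}, 56, 2010.
\bibitem[Villani(2009)]{villani2009} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Weissman(2010)]{weissman2010} T.~Weissman. The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. \emph{IEEE Transactions on Information Theory}, 56, 2010.
\end{thebibliography}

\end{document}
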